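# Local Lyapunov Exponents over Long Horizons: A Cauchy-to-Gaussian Law for the Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local Lyapunov exponent computed from nonparametrically estimated Jacobians is known to be asymptotically normal when its horizon $\ell$ is fixed. We find its limiting distribution when $\ell$ grows with the sample size. The model is a smooth invertible autoregression of order at least two with Gaussian noise, which satisfies a rank condition and has tangencies between its stable and unstable directions. The exponent is evaluated along a path independent of the fitted sample. Suppose that local quadratic regression gives derivatives with accuracy $\delta$, and that $\ell\le\delta^{-q_0}$ for some $q_0<2$. Apart from an offset common to all paths, the error is Cauchy of order $\delta$ if $\ell\delta\to0$, and normal of order $(\delta/\ell)^{1/2}$ if $\ell\delta\to\infty$. In between, $\ell$ times the error has limiting characteristic function $\exp\{-st\tanh(\pi t/2)\}$, the system entering only through $s$. A lower bound shows that no estimator improves on these orders uniformly over a smoothness class.

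## 1 Introduction

The usual way to obtain Lyapunov exponents from a noisy time series is to fit the dynamics by nonparametric regression and to multiply the fitted Jacobians along a trajectory. A product of $\ell$ factors estimates the *local* Lyapunov exponents (LLEs) of horizon $\ell$, which approach the global exponents as $\ell$ increases. The basic statistical question is how the errors in the separate factors accumulate.

Ellner et al. [1991] and McCaffrey et al. [1992] proved consistency and discussed rates of convergence. Lu and Smith [1997] obtained a normal limit for fixed $\ell$, with explicit bias and variance. Whang and Linton [1999] and Shintani and Linton [2004] gave normal limits for estimators of the global exponent. In the case they regard as relevant to chaos, however, the horizon is kept short enough for the estimation error to be negligible beside the fluctuation of the true LLE. Their limits therefore do not describe the error itself.

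The variance of Lu and Smith is a sum of $\ell$ terms divided by $\ell^2$. If derivatives are estimated with accuracy $\delta$, this suggests that a long product should have a normal error of order $\delta\ell^{-1/2}$. Our purpose is to show that this fails when the stable and unstable directions have tangencies, and to find what replaces it.

We assume Gaussian noise, a smooth invertible map, a rank condition and a positive density of tangencies. All of these hold for the cosine map used as a test case by Lu and Smith. We take the path independent of the fitted sample and let $\ell\to\infty$ with $\ell\le\delta^{-q_0}$, $q_0<2$. After an offset which does not depend on the path is removed, the error in the largest LLE behaves as follows, for a single constant $\kappa_0>0$.

| Horizon | Approximate distribution of the error |
|---|---|
| $\ell\delta\to0$ | Cauchy with scale $\kappa_0\delta$ |
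| $\ell\delta\to s\in(0,\infty)$ | that of $\xi_{\kappa_0s}/\ell$ |
| $\ell\delta\to\infty$ | normal with variance $\pi\kappa_0\delta/\ell$ |

Here $\xi_s$ is defined by

$$\mathrm E\,e^{\mathrm it\xi_s}=e^{-s\psi(t)},\qquad \psi(t)=t\tanh(\pi t/2).\tag{1.1}$$

Averaging along the path thus gains nothing until $\ell$ reaches $1/\delta$. After that, the variance is proportional to $\delta$ rather than $\delta^2$. Roughly speaking, an error made where the two directions meet at angle $\theta$ changes the logarithm of the norm by $\log|1+\delta/\theta|$, and angles of order $\delta$ occur once in $1/\delta$ steps.

The laws (1.1) were found by Carmona, Petit and Yor [2001] in studying the modulus of a Cauchy process; see also Caballero et al. [2011]. The closest analogues of our result that we know are spectral. Aizenman and Warzel [2015] explain why resolvents of random operators have Cauchy distributions, and the Poisson eigenvalue statistics of Minami [1996] suggest (1.1) for the effect of a small change of energy on a random Schrödinger determinant. Our argument uses no self-adjoint structure and allows general perturbations of the gradient.

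Section 2 sets out the model and Section 3 gives preliminary estimates. In Section 4 we prove the limit law for an arbitrary small error in the gradient, however it was produced. Section 5 applies this to local quadratic regression, Section 6 gives a lower bound for all estimators, and Section 7 verifies the assumptions in examples.

## 2 Local Lyapunov Exponents with Inexact Jacobians

Let $p\ge2$, $\sigma>0$, $X_t=(x_t,\dots,x_{t-p+1})^T$ and

$$x_{t+1}=m(X_t)+\sigma\epsilon_{t+1}.\tag{2.1}$$

The Jacobian $\nabla M(x)$ of the state space map is the companion matrix with first row $\nabla m(x)^T$. Put $J_{i,k}=\nabla M(X_{k-1})\cdots\nabla M(X_i)$. The LLEs $\lambda_1^{(\ell)}\ge\dots\ge\lambda_p^{(\ell)}$ are the logarithms of the singular values of $J_{0,\ell}$, divided by $\ell$.

We fix $j\in\{1,\dots,p-1\}$ and study

$$S^{(\ell)}=\lambda_1^{(\ell)}+\dots+\lambda_j^{(\ell)} .$$

The case $j=1$ is the largest LLE. For measurable $\eta:\mathbb R^p\to\mathbb R^p$, let $S^{(\ell)}(\eta)$ be the same quantity computed along the same path with $\nabla m+\eta$ in place of $\nabla m$.

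For $N>p$, the matrix $\bar J_N=J_{0,N}/|\det J_{0,N}|^{1/p}$ belongs to the group $G$ of matrices with determinant $\pm1$. It is a function of $\mathbf x=(x_{1-p},\dots,x_N)$. When $X_0$ and $X_N$ are fixed, the free variables are $x_1,\dots,x_{N-p}$. Let $\Gamma$ have columns $(\partial\bar J_N/\partial x_i)\bar J_N^{-1}$, $1\le i\le N-p$, written in an orthonormal basis of the traceless matrices. Put $\Delta_N=\det\Gamma\Gamma^T$.

The following are assumed throughout.

(i) The $\epsilon_t$ are i.i.d. standard normal, and $m$ is a bounded function plus a linear function which defines a stable autoregression.

(ii) The derivatives of $m$ of each positive order are bounded, and the derivative in its last argument is bounded away from zero.

(iii) For some $N$ and some $c>0$, $\int\Delta_N(\mathbf x)^{-c}e^{-|\mathbf x|^2}d\mathbf x<\infty$.

Under (i) the chain is geometrically ergodic (Chan and Tong [1985]). We use its stationary version, which is geometrically mixing. Write $f$ for the density of $X_0$, $\|\cdot\|_q$ for the norm of $L^q(f)$, and $\mathcal F_k=\sigma(X_i:i\le k)$. The positive constants $c,C$ may change from line to line.

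Let $\mathcal G$ be the manifold of unit decomposable vectors in $\wedge^j\mathbb R^p$; for $j=1$ it is the unit sphere. Let $d(a,b)$ be the angle between the lines through $a$ and $b$. Put $A_{i,k}=\wedge^jJ_{i,k}$ and $A_k=A_{k,k+1}$, so that $\ell S^{(\ell)}=\log\|A_{0,\ell}\|$.

Adding $y$ to $\nabla m(X_k)$ is a change of rank one in the Jacobian. It therefore replaces $A_k$ by $A_k\{I+D(X_k,y)\}$, where $D$ is linear in $y$ and $\|D\|\le C|y|$. Choose $c_0$ so that $\|D\|\le1/4$ for $|y|\le c_0$. We call $\eta$ *small* if $\sup|\eta|\le c_0$.

Lemma 3.1 will show that the $j$th and $(j+1)$th global exponents differ. By Oseledets' theorem, the top left singular vector of $A_{i,k}$ then converges, up to sign, to some $v_k\in\mathcal G$ as $i\to-\infty$. Likewise the top right singular vector of $A_{k,i}$ converges to some $u_k\in\mathcal G$ as $i\to\infty$. The first depends on the past and the second on $X_k,X_{k+1},\dots$, and

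$$A_kv_k\parallel v_{k+1},\qquad A_k^Tu_{k+1}\parallel u_k.\tag{2.2}$$

We give $u_k$ a random sign and take $v_{k+1}=A_kv_k/|A_kv_k|$. The sign of $v_0$ will not matter.

For $p=2$, $|\langle u_0,v_0\rangle|$ is the sine of the angle between the slow and fast directions, which in a chaotic system are the stable and unstable ones. The tangency condition, assumed only where stated, is

(iv) $\tau=\lim_{s\downarrow0}s^{-1}\mathrm P(|\langle u_0,v_0\rangle|<s)>0$.

The limit always exists, by (4.7) below.

### 2.1 Reduction to Circles

An orthonormal frame $o_1,\dots,o_{j+1}$ determines a circle in $\mathcal G$, called a *pencil*:

$$u(\theta)=o_1\wedge\dots\wedge o_{j-1}\wedge(o_j\cos\theta+o_{j+1}\sin\theta).$$

A change of rank one moves a decomposable vector within a pencil, up to normalization.

Write $\mathrm E_o$ for expectation over a uniformly random frame, and $\operatorname{av}$ for the average over $\theta$. Integration against the uniform law on $\mathcal G$ is then $\mathrm E_o\operatorname{av}$. Define the linear map $z(b)=\langle u(0),b\rangle+\mathrm i\langle u(\pi/2),b\rangle$, and let $\theta_b=\arg z(b)+\pi/2$. Then $|z(b)|\le|b|$ and

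$$|\langle u(\theta),b\rangle|=|z(b)|\,|\sin(\theta-\theta_b)|.\tag{2.3}$$

For $b\in\mathcal G$, $|z(b)|^2$ is the product of two independent factors. One is the squared volume of the projection of $o_1,\dots,o_{j-1}$ on the plane $b$. By Wilks' formula this is a product of independent beta variables with first parameters $j/2,(j-1)/2,\dots,1$. The other is the squared length of the projection of a unit vector on a random 2-plane, which is beta with first parameter 1, or is constant. Hence

$$\mathrm E_o|z(b)|^{-q}=C_q<\infty\qquad(q<2).\tag{2.4}$$

We shall use two consequences for a uniform $u\in\mathcal G$. First, $\mathrm P(|\langle u,b\rangle|<\varepsilon)\le C\varepsilon$. Second, if $a$ and $b$ lie on one pencil, the angle between these vectors is

$$\pi\,\mathrm P(\langle u,a\rangle\langle u,b\rangle<0).\tag{2.5}$$

This is Crofton's formula. It holds because the zero of $\langle u,\cdot\rangle$ on the pencil is uniformly distributed.

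## 3 Smoothness and Contraction

**Lemma 3.1** *(a) Given any order of moment, there is $N$ such that, conditionally on $X_0$ and $X_N$, the matrix $\bar J_N$ has a density on $G$ whose $C^1$ norm $K^*(X_0,X_N)$ has a finite moment of that order.*

*(b) Outside an event of probability $Ce^{-ck}$, the ratio of the $(j+1)$th to the $j$th singular value of $J_{0,k}$ is at most $e^{-ck}$.*

*Proof.* (a) Stability of the linear part gives

$$|\mathbf x|^2\le C\Big(N+|X_0|^2+\sum_{t=0}^{N-1}\{x_{t+1}-m(X_t)\}^2\Big),$$

with $C$ independent of $N$. The $p$-step transition density from $x$ to $x'$ is therefore at most $C\min\{1,\exp(C|x|^2-c|x'|^2)\}$. Since $X_0$ is a Gaussian vector plus a bounded one, it follows that $f(x)\le Ce^{-c|x|^2}$. Consequently $\mathbf x$ has density at most $C_Ne^{-c|\mathbf x|^2}$, with $c$ independent of $N$.

Let $N_0$ be the length in (iii). By Hölder's inequality, $\Delta_{N_0}^{-c_1}e^{-c|\mathbf x|^2}$ is integrable for some $c_1>0$. Divide $N=2kN_0$ steps into blocks of length $N_0$. The free variables of a block affect only that block's product, and conjugation preserves volume on the traceless matrices. So $\Delta_N$ is at least the value of $\Delta_{N_0}$ on each block. Alternate blocks involve disjoint variables, and the density bound gives $\mathrm E\Delta_N^{-kc_1}<\infty$.

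We now integrate by parts as in the Malliavin calculus (Nualart [2006]). A right-invariant vector field $Y$ on $G$ lifts to the field $\Gamma^T(\Gamma\Gamma^T)^{-1}Y$ in the free variables. Each derivative of the lift is bounded by a constant times a power of $1/\Delta_N$. The derivatives of the log density of $\mathbf x$ in the free variables grow at most linearly. Thus, for test functions $\varphi$ and $i\le p^2+1$,

$$|\mathrm E\{Y_1\cdots Y_i\varphi(\bar J_N)\mid X_0,X_N\}|\le C_N\sup|\varphi|\;\mathrm E\{(1+|\mathbf x|)^{C}\Delta_N^{-C}\mid X_0,X_N\},$$

where the exponent $C$ depends only on $p$. To justify this near $\{\Delta_N=0\}$, insert a smooth cutoff of $\Delta_N/\varepsilon$ and use dominated convergence. As $\dim G=p^2-1$, Sobolev embedding bounds the $C^1$ norm of the density by a multiple of the last conditional expectation. Taking $k$ large proves (a).

(b) Apply the submersion theorem at a point where $\Delta_{N_0}>0$. For all $X_0$ in some ball, the law of $(\bar J_{N_0},X_{N_0})$ then dominates a fixed multiple of a product of uniform laws on two bounded open sets. Splitting the chain (Meyn and Tweedie [1993]) gives regeneration times. By geometric ergodicity the initial delay and the cycle lengths have exponential moments. The normalized products over successive cycles are i.i.d. and absolutely continuous, and their log norms have an exponential moment.

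We use the following theorem, which originates with Guivarc'h and Raugi [1985] and Le Page [1982]; see Benoist and Quint [2016], Chapters 10 and 13. For an i.i.d. product with an exponential moment, whose law generates a Zariski dense subgroup of $PGL_p(\mathbb R)$, the Lyapunov exponents are distinct. Moreover, the normalized log singular values deviate from them by any fixed amount with exponentially small probability.

Absolute continuity gives the Zariski density. Outside an event of exponentially small probability, $[0,k]$ contains at least $ck$ cycles and its two incomplete pieces have total length at most $\varepsilon k$. Taking $\varepsilon$ small and summing over the possible numbers of cycles gives (b). ∎

By the Markov property we may condition in (a) on $\mathcal F_0$ and on all $X_k$, $k\ge N$. Let $a\in\mathcal G$ be determined by these variables. The normalized vectors $A_{0,N}a$ and $A_{0,N}^Ta$ then have conditional densities on $\mathcal G$ with Lipschitz norm at most $CK^*$. This is because $\bar J_N$ lies in a fixed compact set and Haar measure is invariant under rotations.

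Apply this to $u_0\parallel A_{0,N}^Tu_N$. It shows that, given $\mathcal F_k$, the vector $u_k$ has an even density $\rho_{X_k}$, and that

$$K(x)=1+\sup\rho_x+\operatorname{Lip}\rho_x\quad\text{has finite moments of all orders.}\tag{3.1}$$

For small $\eta$ and an $\mathcal F_0$-measurable $b_0\in\mathcal G$, define the perturbed orbit by

$$b_k^+=\{I+D(X_k,\eta(X_k))\}b_k,\qquad b_{k+1}=A_kb_k^+.\tag{3.2}$$

The use of fractional moments in the next lemma follows Le Page [1982].

**Lemma 3.2** *Let $0<\alpha<1$.*

*(a) If $a,b\in\mathcal G$ are $\mathcal F_0$-measurable, then*

$$\mathrm P(|A_{0,k}a|<\varepsilon\|A_{0,k}\|)\le C\varepsilon,\qquad \mathrm E\,d(A_{0,k}a,A_{0,k}b)^\alpha\le Ce^{-ck}.$$

*(b) For $0\le i\le k$, put $T_{i,k}=d(A_{i,k}b_i,A_{i,k}b_i^+)$. Then*

$$\mathrm E\,T_{i,k}^\alpha+\mathrm E\,d(A_{i,k}b_i,A_{0,k}b_0)^\alpha\le C\|\eta\|_{3/2}^\alpha\,e^{-c(k-i)}.$$

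*The same holds for the transposed products, with time reversed.*

*Proof.* Take $N$ with $\mathrm E(K^*)^3<\infty$. Products of fewer than $N$ factors have bounded distortion, so we need only consider longer ones.

Let $u$ be the top right singular vector of $A_{N,k}$. Then $|A_{0,k}a|\ge c\|A_{0,k}\|\,|\langle u,A_{0,N}a\rangle|$, and the density bound gives the first inequality.

The two largest singular values of $A_{0,k}$ have the ratio considered in Lemma 3.1(b). Their product bounds $|A_{0,k}a\wedge A_{0,k}b|/|a\wedge b|$. Combining these facts, we have, outside an event of probability $Ce^{-ck}$,

$$d(A_{0,k}a,A_{0,k}b)\le Ce^{-ck}d(a,b).\tag{3.3}$$

This proves (a).

For (b), let $u$ be uniform and independent of the chain. By (2.5), $T_{i,k}$ is at most $\pi$ times the probability over $u$ that $A_{i,k}^Tu$ has inner products of opposite signs with $b_i$ and $b_i^+$. Given $u$ and the chain outside $(i,i+N)$, the direction of $A_{i,k}^Tu$ has density at most $CK^*(X_i,X_{i+N})$. A second use of (2.5) gives

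$$\mathrm E\,T_{i,k}\le C\,\mathrm E\{K^*|\eta(X_i)|\}\le C\|\eta\|_{3/2}.$$

Use (3.3) where it holds, and Hölder's inequality with this bound on the exceptional event. This bounds $\mathrm ET_{i,k}^\alpha$. The other term follows from $d(A_{i,k}b_i,A_{0,k}b_0)\le\sum_{i'<i}T_{i',k}$.

We have used only stationarity, the Markov property and Lemma 3.1. These are unaffected by transposition and time reversal. ∎

We can now replace the norm of a product by the length of one vector.

**Lemma 3.3** *If $\eta$ is small, $\|\eta\|_{3/2}=O(\delta)$ with $\delta\to0$, and $b_0=v_0$, then, uniformly in $\ell$,*

$$\ell\{S^{(\ell)}(\eta)-S^{(\ell)}\}=\log|b_\ell|-\log|A_{0,\ell}v_0|+O_P(\delta).$$

*Proof.* Write $A=A_{0,\ell}$, and let $\tilde A$ be the perturbed product. Express both in domain and range bases obtained from the standard basis of $\wedge^j\mathbb R^p$ by two independent random rotations of $\mathbb R^p$. By Section 2.1, all entries of $A/\|A\|$ are bounded away from zero in probability.

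By Lemma 3.2(b), each column and each row of $\tilde A$ makes an angle $O_P(\delta)$ with the corresponding one of $A$. The ratios of corresponding entries therefore agree up to factors $1+O_P(\delta)$. So $\tilde A$ is a scalar multiple of $A+O_P(\delta)\|A\|$. Finally, $\|A\|/|Av_0|=O_P(1)$ by Lemma 3.2(a). ∎

## 4 Approximations to the Error Distribution

There are three steps. We first calculate how a discrepancy between two directions affects their future growth. Next we define the two constants in the limit. We then combine these by a martingale argument.

### 4.1 Two Nearby Directions

Let $\rho$ be an even density on $\mathcal G$ with $1+\sup\rho+\operatorname{Lip}\rho\le K$. Write $\rho(\theta)=\rho(u(\theta))$. For nonzero decomposable $a,b$ and any $w\in\wedge^j\mathbb R^p$, define

$$H(b)=\int\log|\langle u,b\rangle|\,\rho(u)\,du,\qquad \nu(b,w)=\mathrm E_o\Big\{\rho(\theta_b)\Big|\operatorname{Im}\frac{z(w)}{z(b)}\Big|\Big\},$$

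$$\Phi(a,b)=e^{-\mathrm it\{H(b)-H(a)\}}\int\Big|\frac{\langle u,b\rangle}{\langle u,a\rangle}\Big|^{\mathrm it}\rho(u)\,du .$$

The function $\Phi$ depends only on the two lines. The function $\nu(b,\cdot)$ is a seminorm vanishing at $b$, and it is unchanged when $b$ and $w$ are scaled together.

**Lemma 4.1** *(a) Along curves of decomposable vectors, $H$ has a derivative $H'(b,w)$, linear in the velocity $w$. For $b\in\mathcal G$, both $H'(b,w)$ and $\nu(b,w)$ are bounded by $CK|w|$ and are Hölder of order $1/2$ in $b$ with constant $CK|w|$. Moreover*

$$\nu(b,w)=\lim_{s\downarrow0}\frac\pi s\int\mathbf 1\{\langle u,b\rangle\langle u,b+sw\rangle<0\}\,\rho(u)\,du,\tag{4.1}$$

*and the expression under the limit is at most $CK|w|$.*

*(b) On $\mathcal G$, $\Phi$ is Lipschitz in each argument with constant $CK^3\psi(t)$, where $C$ does not depend on $t$.*

*(c) As $(1+|t|)|b-a|\to0$ with $a,b\in\mathcal G$, uniformly for bounded $K$,*

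$$\Phi(a,b)=1-\psi(t)\{\nu(a,b-a)+o(|b-a|)\}.$$

*Proof.* (a) By (2.3),

$$H(b)=\mathrm E_o\{(\operatorname{av}\rho)\log|z(b)|+\phi(\theta_b)\},$$

where $\phi$ is the circular convolution of $\rho$ with $\log|\sin|$. Its derivative is the convolution with $\rho'$, and so has supremum and $1/2$-Hölder constant at most $CK$.

By (2.4) and Fubini's theorem, for almost every frame $1/|z|$ is integrable along a given smooth curve, so that $z$ has no zero on it. Differentiation gives

$$H'(b,w)=\mathrm E_o\Big\{(\operatorname{av}\rho)\operatorname{Re}\frac{z(w)}{z(b)}+\phi'(\theta_b)\operatorname{Im}\frac{z(w)}{z(b)}\Big\}.$$

Replacing $b$ by $b'$ changes this integrand, and that of $\nu$, by at most

$$CK|w|\,|b-b'|^{1/2}\big(|z(b)|^{-3/2}+|z(b')|^{-3/2}\big).$$

The bounds now follow from (2.4). On a pencil, modulo $\pi$, the set in (4.1) is an arc with endpoint $\theta_b$. Its length is $|\arg\{1+sz(w)/z(b)\}|\le\pi s|z(w)/z(b)|$, and dominated convergence gives (4.1).

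(b) The function $\psi$ comes from the identity

$$c_t(\gamma):=\operatorname{av}\Big|\frac{\sin(\theta-\gamma)}{\sin\theta}\Big|^{\mathrm it}=\frac{\cosh t(\pi/2-\gamma)}{\cosh(\pi t/2)},\qquad0\le\gamma\le\pi.\tag{4.2}$$

Indeed, $\cos\gamma-\sin\gamma\cot\theta$ is Cauchy with location $\cos\gamma$ and scale $\sin\gamma$. The average is therefore the Poisson integral of $|x|^{\mathrm it}$ at $e^{\mathrm i\gamma}$. The right side of (4.2), multiplied by $s^{\mathrm it}$, is a bounded harmonic function of $se^{\mathrm i\gamma}$ with these boundary values, which proves the identity. It follows that $|c_t'|\le\psi(t)$, and that $c_t'(\gamma)/\psi(t)\to-1$ as $(1+|t|)\gamma\downarrow0$.

Put $\chi(y)=e^{\mathrm ity}-1-\mathrm ity$ and

$$y_0=\log\Big|\frac{z(b)}{z(a)}\Big|-H(b)+H(a),\qquad Y(\theta)=y_0+\log\Big|\frac{\sin(\theta-\theta_b)}{\sin(\theta-\theta_a)}\Big|.$$

Since $\mathrm E_o\operatorname{av}\rho Y=0$, we have $\Phi-1=\mathrm E_oF$, where $F=\operatorname{av}\rho\chi(Y)$. Regard $F$ as a continuous function of $y_0$ and $\theta_b$, and let $\gamma=\theta_b-\theta_a$ modulo $\pi$. For $\gamma\ne0$, splitting off the constant $\rho(\theta_b)$ and using (4.2) gives

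$$\frac{\partial F}{\partial y_0}=\operatorname{av}\rho\chi'(Y),$$

$$\frac{\partial F}{\partial\theta_b}=\rho(\theta_b)e^{\mathrm ity_0}c_t'(\gamma)-\operatorname{av}\big[\{\rho(\theta)-\rho(\theta_b)\}\cot(\theta-\theta_b)\chi'(Y)\big].\tag{4.3}$$

The differentiation under the last average is valid because the factor $\rho(\theta)-\rho(\theta_b)$ makes the difference quotients uniformly integrable.

Now $|\chi'(y)|\le|t|\min(2,|ty|)$, and $\psi(t)$ is comparable to $\min(t^2,|t|)$. Both averages above are therefore at most $CK\psi(t)R$, where

$$R=\operatorname{av}\min\{1+|Y|,(1+|t|)|Y|\}\le C\big(K+\big|\log|z(a)|\big|+\big|\log|z(b)|\big|\big).$$

When $b$ moves in $\mathcal G$ at unit speed, $|\dot y_0|+|\dot\theta_b|\le CK/|z(b)|$. Hence

$$|\dot F|\le CK^2\psi(t)(1+R)/|z(b)|.\tag{4.4}$$

By (2.4), the right side has norm at most $CK^3\psi(t)$ in $L^{3/2}$ of the frame. This proves (b) for the second argument. Exchanging $a$ and $b$ only changes the sign of $t$.

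(c) Move from $a$ to $b$ along a geodesic with initial unit velocity $w$. On the frames with $|z(a)|\ge\varepsilon$, the quantities $R$, $ty_0$ and $(1+|t|)|\theta_b-\theta_a|$ tend to zero uniformly along the geodesic. Also $\dot\theta_b=\operatorname{Im}\{z(w)/z(a)\}+o(1)$. Using $c_t(\gamma)=c_t(\pi-\gamma)$ in (4.3), we obtain

$$\dot F/\psi(t)=-\rho(\theta_a)\,|\operatorname{Im}\{z(w)/z(a)\}|+o(1).$$

By the $L^{3/2}$ bound on (4.4), the other frames contribute arbitrarily little when $\varepsilon$ is small. Integration along the geodesic gives (c). ∎

### 4.2 The Location and Scale Constants

From now on, a subscript $k$ on $H,\nu,\Phi$ or $K$ means that $\rho=\rho_{X_k}$. From (2.2) and (4.1), for $\mathcal F_k$-measurable $b$ and $w$,

$$\mathrm E\{\nu_{k+1}(A_kb,A_kw)\mid\mathcal F_k\}=\nu_k(b,w).\tag{4.5}$$

Let $\|\eta\|_{3/2}<\infty$. For $i\le k$, let $w_{i,k}$ be the component orthogonal to $v_k$ of

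$$A_{i,k}D(X_i,\eta(X_i))v_i\,/\,|A_{i,k}v_i| .$$

This is the first-order displacement of $v_k$ caused by the error at time $i$. Apply Lemma 3.2(b) to $s\eta\mathbf 1\{s|\eta|\le c_0\}$ and let $s\downarrow0$. Fatou's lemma gives

$$\mathrm E|w_{i,k}|^\alpha\le C\|\eta\|_{3/2}^\alpha\,e^{-c(k-i)}.\tag{4.6}$$

Thus $W_k=\sum_{i<k}w_{i,k}$ converges. Define

$$\zeta_k=\nu_k(v_k,W_k+w_{k,k})-\nu_k(v_k,W_k),$$

$$\kappa(\eta)=\mathrm E\zeta_0,\qquad B(\eta)=\mathrm EH_0'\big(v_0,D(X_0,\eta(X_0))v_0\big).$$

The expression for $\kappa$ is of the kind found by Goldie [1991] for the tail constant of a random affine recursion. Write $W_k^L$ and $\zeta_k^L$ when the sum defining $W_k$ is restricted to $i\ge k-L$.

**Lemma 4.2** *(a) $B$ is linear, $\kappa$ is a seminorm, and*

$$|B(\eta)|+\kappa(\eta)\le C\,\mathrm E\{K_0|\eta(X_0)|\},\qquad\mathrm E|\zeta_0-\zeta_0^L|\le Ce^{-cL}\|\eta\|_{3/2}.$$

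*(b) Under (iv), the seminorm $\bar\nu_x(y)=\mathrm E\{\nu_0(v_0,D(x,y)v_0)\mid X_0=x\}$ on $\mathbb R^p$ is nonzero for all $x$ in a set of positive measure.*

*Proof.* (a) The triangle inequality gives $|\zeta_0|,|\zeta_0^L|\le CK_0|\eta(X_0)|$, and hence also

$$|\zeta_0-\zeta_0^L|\le CK_0|\eta(X_0)|^{9/10}|W_0-W_0^L|^{1/10}.$$

Hölder's inequality, (3.1) and (4.6) give the bounds.

Put $n_L=\mathrm E\nu_0(v_0,W_0^L)$, which is a seminorm in $\eta$. By (4.5) and stationarity, $\mathrm E\zeta_0^L=n_{L+1}-n_L$. Therefore $\kappa=\lim n_L/L$ is a seminorm.

(b) By (2.3), (2.4) and dominated convergence,

$$\tau=\frac2\pi\,\mathrm E\,\mathrm E_o\{\rho_{X_0}(\theta_{v_0})/|z(v_0)|\}.\tag{4.7}$$

Suppose that $\bar\nu_x=0$ for almost every $x$. By (4.5), $\nu_0(v_0,\cdot)$ then vanishes almost surely at $A_{i,0}D(X_i,y)v_i$ for all $i<0$ and all $y$.

Identify the tangent space at $v_0$ with the linear maps from the plane $v_0$ to the quotient of $\mathbb R^p$ by that plane. As $y$ varies, the vectors just listed give all maps with range in the direction $J_{i+1,0}(1,0,\dots,0)^T$. For $i=-1,\dots,-p$ these directions form a triangular basis of $\mathbb R^p$, because the Jacobians are companion matrices. So $\nu_0(v_0,\cdot)$ vanishes on the whole tangent space.

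For each frame, rotation in the plane of $o_j,o_{j+1}$ gives a tangent vector $w$ with $z(w)=\mathrm iz(v_0)$. Thus, for almost every frame, $\operatorname{Im}\{z(\cdot)/z(v_0)\}$ is nonzero on some member of a fixed tangent basis. It follows that $\rho_{X_0}(\theta_{v_0})=0$ for almost every frame, so $\tau=0$. ∎

### 4.3 The Limit Law

Fix $q_0\in(1,2)$. We consider sequences along which

$$\delta\to0,\qquad\ell\to\infty,\qquad\ell\le\delta^{-q_0},\tag{4.8}$$

and we put

$$r=\min\{\delta,(\delta/\ell)^{1/2}\}.$$

The theorem compares two perturbations, as Section 6 will require. Taking $\eta'=0$ gives the error caused by $\eta$.

**Theorem 4.3** *Assume (i)–(iii). There is $q<2$, depending only on $q_0$, with the following property. Let $\eta,\eta'$ be nonrandom functions, varying along a sequence (4.8), with $\|\eta\|_q+\|\eta'\|_q=O(\delta)$. Then, for $t=O(1/(\ell r))$,*

$$\mathrm E\exp\big[\mathrm it\ell\{S^{(\ell)}(\eta)-S^{(\ell)}(\eta')-B(\eta-\eta')\}\big]-\exp\{-\ell\kappa(\eta-\eta')\psi(t)\}\to0.\tag{4.9}$$

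*Both exponents are finite with probability tending to one, and the expectation is taken over that event.*

*Proof.* Choose $\alpha<1$ and $\max(q_0,3/2)<q_1<q<2$ such that $\alpha(1-1/q_1)>(q_0-1)/2$. Write $\psi=\psi(t)$, which we may suppose positive. From (4.8),

$$r\ge\delta^{(1+q_0)/2},\qquad\delta=o(\ell r),\qquad t\delta\to0,\qquad\ell\delta\psi=O(1).$$

By (3.1), $K^3(|\eta|+|\eta'|)$ has $L^{q_1}$ norm $O(\delta)$.

*Truncation.* Replace each function by zero where its length exceeds $c_0$. This alters the products with probability $O(\ell\delta^q)=o(1)$. By Lemma 4.2(a) it alters $B$ and $\kappa$ by $O(\delta^{3/2})=o(r)$. We may therefore take both functions small.

Let $b_k$ and $a_k$ be the orbits (3.2) for $\eta$ and $\eta'$, both started at $v_0$. The quantities $W_k,w_{k,k},\zeta_k,B,\kappa$ will refer to $\eta-\eta'$. By Lemma 3.2(b), $d(a_k,v_k)+d(b_k,v_k)=O_P(\delta)$ uniformly in $k$. Define

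$$B_k=H_k(b_k^+)-H_k(b_k)-H_k(a_k^+)+H_k(a_k),$$

$$Q_k=H_k(b_k)-H_k(a_k)-\sum_{i=0}^{k-1}B_i .$$

*The drift.* Let $B_k^*=H_k'(v_k,D(X_k,(\eta-\eta')(X_k))v_k)$. This is a stationary sequence with mean $B$. By Lemma 4.1(a), $|B_k-B_k^*|$ is at most

$$CK_k|\eta(X_k)|\,\{d(b_k,v_k)+|\eta(X_k)|\}^{1/2}$$

plus the same expression for $\eta'$ and $a_k$. The quantity in braces is bounded and has $\alpha$th moment $O(\delta^\alpha)$. Hölder's inequality gives

$$\mathrm E|B_k-B_k^*|=O(\delta^{1+\alpha(1-1/q_1)})=o(r).$$

Split $B_k^*$ according to whether $K_k|(\eta-\eta')(X_k)|$ exceeds $T\delta$. The part on which it does has $L^1$ norm $O(\delta T^{1-q_1})$. The other part has covariance $O(T^2\delta^2e^{-ci})$ at lag $i$. To see this, replace $v_k$ by the direction of $A_{k-\lfloor i/2\rfloor,k}v$ for a fixed $v\in\mathcal G$, using Lemmas 3.2(a) and 4.1(a), and apply geometric mixing. With $T=\ell^{1/(2q_1)}$ we get

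$$\mathrm E\Big|\sum_{k<\ell}(B_k^*-B)\Big|=O(\delta\ell^{1/2+1/(2q_1)})=o(\ell r).$$

Also $H_\ell(b_\ell)-H_\ell(a_\ell)=\log(|b_\ell|/|a_\ell|)+O_P(\delta)$. Lemma 3.3 now gives

$$Q_\ell=\ell\{S^{(\ell)}(\eta)-S^{(\ell)}(\eta')-B\}+o_P(\ell r).\tag{4.10}$$

*An exact recursion.* Put

$$U_k=e^{\mathrm itQ_k}\Phi_k(a_k,b_k)=\exp\Big(-\mathrm it\sum_{i<k}B_i\Big)\,\mathrm E\Big\{\Big|\frac{\langle u_k,b_k\rangle}{\langle u_k,a_k\rangle}\Big|^{\mathrm it}\,\Big|\,\mathcal F_k\Big\}.$$

Then $U_0=1$ and $|U_k|\le1$. By (2.2), $\mathrm E(U_{k+1}\mid\mathcal F_k)=e^{\mathrm itQ_k}\Phi_k(a_k^+,b_k^+)$. Hence

$$\mathrm EU_{k+1}-\mathrm EU_k=\mathrm E\big[e^{\mathrm itQ_k}\{\Phi_k(a_k^+,b_k^+)-\Phi_k(a_k,b_k)\}\big].\tag{4.11}$$

By Lemma 4.1(b), the difference in braces has $L^{q_1}$ norm $O(\psi\delta)$, and $\Phi_k(a_k,b_k)=1+o_P(1)$. Furthermore

$$Q_{k+1}-Q_k=\{H_{k+1}(A_kb_k^+)-H_{k+1}(A_ka_k^+)\}-\{H_k(b_k^+)-H_k(a_k^+)\},$$

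which is at most $C(K_k+K_{k+1})d(a_k^+,b_k^+)$ in absolute value. So $t(Q_{k+1}-Q_k)=o_P(1)$. All these estimates are uniform in $k$.

*One step of the recursion.* Let $k\to\infty$ in any manner along the sequence. Let a bar denote the unit vector on a given line that is nearest to $v_k$.

For fixed $L$, expand the last $L$ steps of both orbits to first order about the unperturbed orbit. The second derivatives are bounded by a constant depending on $L$, so

$$\bar b_k-\bar a_k=W_k^L+O\{d(A_{k-L,k}b_{k-L},v_k)+d(A_{k-L,k}a_{k-L},v_k)\}+O_P(\delta^2).$$

The middle term and $W_k-W_k^L$ have $\alpha$th moments at most $C\delta^\alpha e^{-cL}$, by Lemma 3.2(b) and (4.6). Since $L$ is arbitrary,

$$\bar b_k-\bar a_k=W_k+o_P(\delta),\qquad\bar b_k^+-\bar a_k^+=W_k+w_{k,k}+o_P(\delta).$$

By Lemma 4.1(a) and (c), the difference in braces in (4.11) is therefore $-\psi\zeta_k+o_P(\psi\delta)$. The $L^{q_1}$ bounds make the remainder $o(\psi\delta)$ in $L^1$.

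It remains to separate $\zeta_k$ from $e^{\mathrm itQ_k}$. Given $\varepsilon>0$, replace $\zeta_k$ by $\zeta_k^L$. Then, in the definition of $\zeta_k^L$, replace the orbit of $v_{k-L}$ by that of $A_{k-L',k-L}v$ for a fixed $v\in\mathcal G$. By Lemmas 4.2(a), 3.2(a) and 4.1(a), the total change is at most $\varepsilon\delta$ in $L^1$ if first $L$ and then $L'$ is chosen large.

The resulting variable is a function of $X_{k-L'},\dots,X_k$ with $L^{q_1}$ norm $O(\delta)$. By mixing, its covariance with $\exp(\mathrm itQ_{k-2L'})$ is $O(\delta e^{-cL'})$. For fixed $L'$, both $e^{\mathrm itQ_k}$ and $U_k$ differ from $\exp(\mathrm itQ_{k-2L'})$ by $o_P(1)$. Thus $\mathrm E(e^{\mathrm itQ_k}\zeta_k)=\kappa\,\mathrm EU_k+o(\delta)$, and (4.11) becomes

$$\mathrm EU_{k+1}=(1-\psi\kappa)\,\mathrm EU_k+o(\psi\delta).$$

*Conclusion.* The last remainder is $O(\psi\delta)$ for all $k$, and $o(\psi\delta)$ whenever $k\to\infty$. Since $\ell\to\infty$ and $0\le\psi\kappa=O(1/\ell)$, iteration gives

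$$\mathrm Ee^{\mathrm itQ_\ell}=\mathrm EU_\ell+o(1)=(1-\psi\kappa)^\ell+o(1)=e^{-\ell\kappa\psi}+o(1).$$

Together with (4.10), this is (4.9). ∎

In practical terms, an error $\eta$ in the gradient changes $S^{(\ell)}$ by approximately $B(\eta)+\xi_{\ell\kappa(\eta)}/\ell$. The system and the method of estimation enter only through the two numbers $B(\eta)$ and $\kappa(\eta)$.

## 5 Estimation by Local Quadratic Regression

Following Lu and Smith [1997], estimate $\nabla m(x)$ by the linear coefficient of a weighted least squares fit of $x_{t+1}$ on a quadratic in $X_t-x$. The weights are $\mathcal K((X_t-x)/h)$, where $\mathcal K$ is a bounded, compactly supported, spherically symmetric probability density.

The fit uses a stationary sample of length $n$, independent of the path $X_0,\dots,X_{\ell-1}$. By mixing, the path could equally be a later stretch of the same series, separated from the sample by a gap tending to infinity. For a constant $c_2>0$, take

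$$h=c_2n^{-a},\qquad\frac1{p+6}\le a<\frac1{p+2},\qquad\delta=(nh^{p+2})^{-1/2}.$$

The value $a=1/(p+6)$ balances bias and variance for fixed $\ell$. Let $\widehat S^{(\ell)}$ be computed from the fitted Jacobians.

**Theorem 5.1** *Assume (i)–(iv) and (4.8). There are a constant $\kappa_0>0$ and random variables $B_n$, which depend on the sample but not on the path or on $\ell$, such that:*

*(a) if $\ell\delta\to0$, then $\delta^{-1}(\widehat S^{(\ell)}-S^{(\ell)}-B_n)$ converges in law to a centered Cauchy variable with scale $\kappa_0$;*

*(b) if $\ell\delta\to s\in(0,\infty)$, then $\ell(\widehat S^{(\ell)}-S^{(\ell)}-B_n)\xrightarrow{d}\xi_{\kappa_0s}$;*

*(c) if $\ell\delta\to\infty$, then $(\ell/\delta)^{1/2}(\widehat S^{(\ell)}-S^{(\ell)}-B_n)\xrightarrow{d}\mathcal N(0,\pi\kappa_0)$.*

*Moreover, $B_n/\delta$ converges in probability to a constant, which is zero if $a>1/(p+6)$.*

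*Proof. Size of the error.* Let $\Omega_n=\{x:|x|\le\log n,\ f(x)\ge\delta^2\}$. Its complement has probability $O(\delta^2\log^pn)=o(1/\ell)$.

Differentiating the $p$-step transition density, and using the Gaussian bound on $f$, gives

$$|\nabla f|\le Cf\log n+Ce^{-c\log^2n}\qquad\text{on }|x|\le2\log n .$$

Hence $f(x')/f(x)\to1$ uniformly for $x\in\Omega_n$ and $|x'-x|=O(h)$.

Let $\mathcal K_t$ be the $t$th weight, and $\Pi_t$ the vector of monomials of degree at most two in $(X_t-x)/h$. Put

$$\Xi(x)=\{nh^pf(x)\}^{-1}\sum_t\mathcal K_t\Pi_t\Pi_t^T .$$

Its mean converges uniformly on $\Omega_n$ to a positive definite matrix. The covariances of the summands at lag $i$ are at most $C\min\{h^pf(x),e^{-ci}\}$, so its entries have variance $O(\log n/\{nh^pf(x)\})$.

Call $x\in\Omega_n$ *good* if $\Xi(x)$ lies within a small fixed distance of the limit. By Chebyshev's inequality, the points of $\Omega_n$ that are not good have expected $f$-measure $O(\log^{p+1}n/(nh^p))=o(1/\ell)$. Let $\eta_n$ equal the gradient error at good points and zero elsewhere. Then $\widehat S^{(\ell)}=S^{(\ell)}(\eta_n)$ with probability tending to one.

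At a good point, $h\eta_n(x)$ is a subvector of

$$\Xi(x)^{-1}\{nh^pf(x)\}^{-1}\sum_t\mathcal K_t\Pi_t\{\sigma\epsilon_{t+1}+O(h^3)\}.$$

The noise terms are martingale differences, so $\mathrm E|\eta_n(x)|^2\le C\{h^4+\delta^2/f(x)\}$. Since $h^2=O(\delta)$ and $\int f^{1-q/2}<\infty$, we obtain $\mathrm E\|\eta_n\|_q^q=O(\delta^q)$ for every $q<2$. Set $B_n=B(\eta_n)$.

*Limits of the constants.* We use the pointwise limit theorem for this estimator (Lu and Smith [1997], (4.1) and the text following it; see also Lu [1999]). At finitely many distinct points $x$, the gradient errors divided by $\delta$ converge in law to independent normal vectors. Their covariance matrices are a fixed positive multiple of $I/f(x)$. Their means $\mu(x)$ vanish if $h^2=o(\delta)$.

Given the path, let $Z_k$ be independent centered normal vectors with these covariances at $X_k$. The definitions and proofs of Section 4.2 are unchanged if $\eta(X_k)$ is replaced by $\mu(X_k)+Z_k$ and the $Z_i$, $i\le k$, are added to $\mathcal F_k$. Write $\kappa_0=\kappa(\mu+Z)$.

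For fixed $L$, $\zeta_0^L/\delta$ is a function of the path and of $\eta_n(X_i)/\delta$, $-L\le i\le0$. It is continuous in the latter variables and uniformly integrable. Truncate it, and take its conditional expectation given the sample. The first two moments of this conditional expectation can be computed using two independent paths, whose points are almost surely distinct. The pointwise theorem then shows that it converges in $L^2$ to the corresponding expectation for $\mu+Z$.

Removing the truncation, and letting $L\to\infty$ by Lemma 4.2(a), gives $\kappa(\eta_n)/\delta\to\kappa_0$ in probability. The same argument gives $B_n/\delta\to B(\mu)$.

*Positivity.* By symmetry $\kappa(\mu+Z)=\kappa(\mu-Z)$, so the triangle inequality gives $\kappa_0\ge\kappa(Z)$. For the perturbation $Z$, condition on everything except $Z_0$. By Jensen's inequality the conditional mean of $\zeta_0$ is nonnegative. It vanishes only if

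$$y\mapsto\nu_0(v_0,W_0+D(X_0,y)v_0)$$

is affine on $\mathbb R^p$. A nonnegative affine function is constant, and this forces $\nu_0(v_0,D(X_0,y)v_0)=0$ for all $y$. Lemma 4.2(b) now gives $\kappa(Z)>0$.

*The three limits.* Theorem 4.3 holds along every sequence, and so holds uniformly over $\|\eta\|_q\le C\delta$. We may therefore apply it conditionally on the sample. Parts (a)–(c) follow, because $s\psi(t/s)\to|t|$ as $s\to0$ and $s\psi(t/\sqrt s)\to\pi t^2/2$ as $s\to\infty$. ∎

A main use of LLEs is to compare the predictability of different stretches of trajectory. In such a comparison the offset $B_n$ cancels.

The theorem also shows what becomes of the fixed-horizon variance. When the singular values are distinct, Theorem 4.1 of Lu and Smith [1997] gives a normal limit for $\delta^{-1}(\widehat\lambda_1^{(\ell)}-\lambda_1^{(\ell)})$, with a variance $\sigma_{11}^{(\ell)}$ depending on the path. This variance does not tend to zero.

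**Corollary 5.2** *Assume (i)–(iv) with $j=1$, and let $\kappa_0$ be the constant for $a>1/(p+6)$. Along a stationary path, $\sigma_{11}^{(\ell)}\xrightarrow{d}\kappa_0^2/Z^2$ as $\ell\to\infty$, where $Z$ is standard normal.*

*Proof.* For large $\ell$ the singular values are almost surely distinct, by Lemma 3.1(a). For such a fixed $\ell$, the characteristic function of the scaled error tends to $\mathrm E\exp(-t^2\sigma_{11}^{(\ell)}/2)$ as $n\to\infty$. Now let $\ell\to\infty$, with $n$ increasing fast enough that this approximation remains valid and $\ell\delta\to0$. Theorem 5.1(a) shows that the expectation tends to $e^{-\kappa_0|t|}$. This is the Laplace transform of $\kappa_0^2/Z^2$ at $t^2/2$. ∎

## 6 A Lower Bound for Arbitrary Estimators

One might hope to avoid these large errors by doing something other than multiplying fitted Jacobians. We show that this is not possible.

Fix an integer $\beta\ge2$ and $c_3>0$. Let $\mathcal H$ consist of the smooth compactly supported $g$ whose derivatives of orders $0,\dots,\beta$ are bounded by $c_3$. Under $\mathrm P_g$ we observe a sample of length $n$ and an independent path of length $\ell$, both from the stationary process with map $m+g$. The true exponent along that path is $S^{(\ell)}(\nabla g)$.

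**Theorem 6.1** *Let $m$ satisfy (i)–(iv). Put $\delta=n^{-(\beta-1)/(2\beta+p)}$ and assume (4.8). Then, for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\widetilde S}\ \sup_{g\in\mathcal H}\ \mathrm P_g\Big(|\widetilde S-S^{(\ell)}(\nabla g)|>c\min\{\delta,(\delta/\ell)^{1/2}\}\Big)\ge\frac13,$$

*where $\widetilde S$ ranges over all functions of the sample and the path.*

*Proof. The alternatives.* Divide a cube $\mathcal C$, to be chosen below, into $N_h$ cells with side $h\asymp n^{-1/(2\beta+p)}$ and corners $x^{(i)}$. Let $\varphi\neq0$ be smooth and supported inside the unit cube. For $\omega\in\{0,1\}^{N_h}$, put

$$g_\omega(x)=\gamma h^\beta\sum_i\omega_i\,\varphi\big((x-x^{(i)})/h\big).$$

These functions belong to $\mathcal H$ for small $\gamma>0$. By the Varshamov–Gilbert lemma (Tsybakov [2009]), there is a set of at least $2^{N_h/8}$ vectors $\omega$, any two of which differ in at least $N_h/8$ places. We restrict attention to this set.

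*Separation.* We claim that $\mathcal C$ can be chosen so that $\kappa(\eta)\ge c\gamma\delta$ for every $\eta=\nabla g_\omega-\nabla g_{\omega'}$ with $\omega\ne\omega'$. The triangle inequality gives

$$\kappa(\eta)\ge\int_{\mathcal C}\bar\nu_x(\eta(x))f(x)\,dx-2\,\mathrm E\min\{\nu_0(v_0,w_{0,0}),\nu_0(v_0,W_0)\}.\tag{6.1}$$

Let $R_i$ be the norm of the linear map from $\eta(X_i)$ to $w_{i,0}$. Applying (4.6) to constant functions shows that $\sum_{i<0}R_i<\infty$ almost surely. If $\mathcal C$ has diameter at most $1/k$, the expectation in (6.1) is at most $C\gamma\delta\int_{\mathcal C}F_kf$, where

$$F_k(x)=K(x)\,\mathrm E\Big[\min\Big\{1,\sum_{i<0}R_i\mathbf 1(|X_i-X_0|\le1/k)\Big\}\,\Big|\,X_0=x\Big].$$

As $k\to\infty$, $F_k\downarrow0$ almost everywhere.

By Lemma 4.2(b), there is a point $x^*$ with $\bar\nu_{x^*}\ne0$ and $F_k(x^*)\to0$. We may take it to be a Lebesgue point of every $F_kf$ and of $x\mapsto f(x)\bar\nu_x$, with seminorms measured by their supremum on the unit sphere.

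The values of $\nabla\varphi$ span $\mathbb R^p$, so $\int\bar\nu_{x^*}(\nabla\varphi)>0$. For all sufficiently small cubes centered at $x^*$, the first term of (6.1) is therefore at least $c\gamma\delta|\mathcal C|$, with $c$ independent of the cube. Choose $k$ large and then $\mathcal C$ small. The subtracted term is then at most half of this, which proves the claim.

*Simplifying the experiment.* The stationary densities under $m+g_\omega$ converge to $f$ in total variation, uniformly in $\omega$. Indeed, they are tight by (i), the $k$-step kernels under $m+g_\omega$ and $m$ differ by $O(k\sup|g_\omega|)$, and the chain for $m$ is geometrically ergodic. We may therefore start both series from $f$.

The Kullback–Leibler divergence of the path from its law under $m$ is then $O(\ell h^{2\beta})=o(1)$. So we may also take the path to have that law, whatever the value of $\omega$.

For the sample, the divergence is at most $Cn\gamma^2h^{2\beta}\le C\gamma^2N_h$. If $\gamma$ is small, Fano's inequality shows that any function of the sample identifies a uniformly chosen $\omega$ with probability at most $0.1$, for large $n$.

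*Conclusion.* By the claim and Theorem 4.3, the variables

$$r^{-1}\{S^{(\ell)}(\nabla g_\omega)-S^{(\ell)}(\nabla g_{\omega'})\},\qquad\omega\ne\omega',$$

are tight after centering. All their limit laws have characteristic functions bounded by $\exp\{-c\min(t^2,|t|)\}$, and so have uniformly bounded densities. Hence, for small $c$ and large $n$, any two of the exponents are within $2cr$ of each other with probability less than $0.1$.

Given the sample, there is consequently at most one $\omega$ for which $|\widetilde S-S^{(\ell)}(\nabla g_\omega)|\le cr$ has conditional probability above $0.55$. Use it, when it exists, to estimate $\omega$. By Fano's bound, the average probability that $\widetilde S$ is within $cr$ of its target is at most $0.1+0.55<2/3$. ∎

For $\beta=3$, this $\delta$ has the order used in Section 5 with $a=1/(p+6)$. The lower bound then has the same order as the centered error in Theorem 5.1, in all three regimes. The proof applies without change to the difference between the exponents of two independent paths, for which no centering is needed.

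## 7 Examples

We first simplify condition (iii). Suppose the components of $\nabla m$ are ratios of exponential polynomials. This covers a linear function plus either a trigonometric polynomial or a single hidden layer of logistic units. Then *(iii) holds as soon as $\Delta_N$ is not identically zero.*

To see this, write $\Delta_N=P/P'$, where $P$ and $P'$ are exponential polynomials and $|P'|\le e^{C(1+|\mathbf x|)}$. The translates of $P$ span a finite-dimensional space of analytic functions, on which translations act by matrix exponentials. Hence the maximum of $|P|$ on the unit cube at $\mathbf x$ is at least $e^{-C(1+|\mathbf x|)}$. By compactness, functions in the unit sphere of this space vanish to bounded order on a unit cube, and a small negative power of them has bounded integral there. Summing over cubes gives (iii).

There is also a simple criterion for (iv). The periodic sequence in it need not be an orbit of the noise-free map.

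**Proposition 7.1** *Assume (i)–(iii). Suppose the product of the Jacobians over one period of some periodic real sequence has eigenvalues $\mu_1,\dots,\mu_p$, in decreasing order of modulus, with*

$$|\mu_{j-1}|>|\mu_j|=|\mu_{j+1}|>|\mu_{j+2}|,$$

*terms with indices out of range being omitted. If $\arg\mu_j$ is not a rational multiple of $\pi$, then (iv) holds.*

*Proof.* Since the noise has full support, the support of $(X_0,\pm v_0)$ is preserved by following any finite sequence of values of $x_t$. By Lemma 3.1(a), its fiber over a point of the periodic sequence therefore has positive measure in $\mathcal G$.

The $j$th exterior power of the periodic product has a dominant pair of complex eigenvalues. Their invariant plane meets $\mathcal G$ in a pencil. The iterates of almost any vector accumulate on the whole pencil, so the fiber contains it.

Given $X_0=x$, the law of $(X_{-p},\pm v_{-p})$ is equivalent to its unconditional law. Thus, for almost every $x$, the conditional support of $\pm v_0$ contains a pencil.

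Choose $u$ with $\rho_x(u)>0$ which is not orthogonal to this entire pencil. It is orthogonal to some member $v$ of it. The matrix of inner products between bases of the planes $u$ and $v$ then has rank $j-1$. There is consequently a pencil through $u$ with $z(v)\ne0$, and on it $\rho_x(\theta_v)=\rho_x(u)>0$. This persists for nearby frames and nearby $v$, so (4.7) gives $\tau>0$. ∎

Now consider, for any $p\ge2$,

$$m(X_t)=\cos(\omega x_t)+bx_{t-p+1},\qquad\omega\ne0,\quad0<|b|<1.\tag{7.1}$$

Conditions (i) and (ii) are clear. The Jacobian is $(I+a_tE_{12})C_b$, where $a_t=-\omega\sin\omega x_t$, $E_{12}$ is a matrix unit and $C_b$ is a weighted cyclic shift.

Successive conjugates of $E_{12}$ by $C_b$ are multiples of $E_{23},\dots,E_{p1}$, and the corresponding elementary matrices generate $SL_p(\mathbb R)$. So, for some length, their cyclically ordered products cover a set of positive measure. By Sard's theorem the product map has full rank somewhere. Being polynomial in the $a_t$, it has full rank almost everywhere. Hence $\Delta_N\not\equiv0$ for some $N$, and (iii) holds.

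The cosine map of Nychka et al. [1992] and Lu and Smith [1997] is (7.1) with $p=2$, $\omega=2.8$ and $b=0.3$. Along the sequence $x,-x,x,\dots$ the two-step product has determinant $0.09$ and trace $0.6-(2.8\sin2.8x)^2$. As $x$ varies, the argument of its eigenvalues fills an interval, so Proposition 7.1 applies. All our results therefore hold for the cosine map, at every noise level $\sigma>0$.

For general $p$, take $j=1$, $-1<b<0$, and a constant sequence with $a_t=a$ small and positive. The eigenvalues solve $\mu^p-a\mu^{p-1}=b$, so they are the $p$th roots of $b$ shifted by $a/p+O(a^2)$. The pair with arguments near $\pm\pi/p$ is dominant, and its argument varies with $a$. Thus (i)–(iv) have examples in every dimension.

## 8 Summary and Conclusions

Under conditions (i)–(iv), the error of an estimated local Lyapunov exponent over a long horizon is governed by near tangencies along the path. After centering, it passes from a Cauchy to a normal distribution through the family (1.1), whatever the map and the embedding dimension. Its order is $\delta$ up to horizon $1/\delta$, and $(\delta/\ell)^{1/2}$ over the rest of the range (4.8). No estimator attains a smaller order uniformly over a smoothness class around the true map.

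Several restrictions remain. The path is independent of the fitted sample, the map is invertible, the noise is Gaussian, and the horizon is at most $\delta^{-q_0}$ with $q_0<2$. Theorem 5.1 is proved for each fixed map, and we have not shown that it holds uniformly over the class of Theorem 6.1. Finally, we have treated the partial sums of the exponents one at a time. Their joint distribution would be needed to describe each interior exponent.

## References

Aizenman, M. and Warzel, S. [2015] *On the ubiquity of the Cauchy distribution in spectral problems*, Probab. Theory Related Fields **163**, 61–87.

Benoist, Y. and Quint, J.-F. [2016] *Random Walks on Reductive Groups*, Springer, Cham.

Caballero, M. E., Pardo, J. C. and Pérez, J. L. [2011] *Explicit identities for Lévy processes associated to symmetric stable processes*, Bernoulli **17**, 34–59.

Carmona, P., Petit, F. and Yor, M. [2001] *Exponential functionals of Lévy processes*, Lévy Processes: Theory and Applications, Birkhäuser, Boston, pp. 41–55.

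Chan, K. S. and Tong, H. [1985] *On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations*, Adv. Appl. Probab. **17**, 666–678.

Ellner, S., Gallant, A. R., McCaffrey, D. and Nychka, D. [1991] *Convergence rates and data requirements for Jacobian-based estimates of Lyapunov exponents from data*, Physics Letters A **153**, 357–363.

Goldie, C. M. [1991] *Implicit renewal theory and tails of solutions of random equations*, Ann. Appl. Probab. **1**, 126–166.

Guivarc'h, Y. and Raugi, A. [1985] *Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence*, Z. Wahrsch. Verw. Gebiete **69**, 187–242.

Le Page, É. [1982] *Théorèmes limites pour les produits de matrices aléatoires*, Lecture Notes in Math. **928**, Springer, Berlin, pp. 258–303.

Lu, Z.-Q. [1999] *Multivariate local polynomial fitting for martingale nonlinear regression models*, Ann. Inst. Statist. Math. **51**, 691–706.

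Lu, Z.-Q. and Smith, R. L. [1997] *Estimating local Lyapunov exponents*, Fields Institute Communications **11**, 135–151.

McCaffrey, D., Ellner, S., Gallant, A. R. and Nychka, D. [1992] *Estimating the Lyapunov exponent of a chaotic system with nonparametric regression*, J. Amer. Statist. Assoc. **87**, 682–695.

Meyn, S. P. and Tweedie, R. L. [1993] *Markov Chains and Stochastic Stability*, Springer, London.

Minami, N. [1996] *Local fluctuation of the spectrum of a multidimensional Anderson tight binding model*, Comm. Math. Phys. **177**, 709–725.

Nualart, D. [2006] *The Malliavin Calculus and Related Topics*, second edition, Springer, Berlin.

Nychka, D., Ellner, S., Gallant, A. R. and McCaffrey, D. [1992] *Finding chaos in noisy systems*, J. R. Statist. Soc. B **54**, 399–426.

Shintani, M. and Linton, O. [2004] *Nonparametric neural network estimation of Lyapunov exponents and a direct test for chaos*, J. Econometrics **120**, 1–33.

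Tsybakov, A. B. [2009] *Introduction to Nonparametric Estimation*, Springer, New York.

Whang, Y.-J. and Linton, O. [1999] *The asymptotic distribution of nonparametric estimates of the Lyapunov exponent for stochastic time series*, J. Econometrics **91**, 1–42.
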